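# Compressed sensing along smooth trajectories in minimal time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A magnetic resonance imaging (MRI) scanner measures Fourier coefficients along a curve with bounded derivatives, and the cost of a scan is its duration. We determine, up to logarithmic factors, the shortest duration for which the measurements can have the restricted isometry property of order $s$. The result covers every dimension $d$, every number $r$ of bounded derivatives and every sparsity level, for pixel and wavelet sparsity. At high resolution the answer is $s^{1-1/D}$, with $D=\sum_{j=1}^d\min(j,r)$. For $r\ge3$, this is polynomially faster than any travelling salesman path through independent uniform samples. We also prove that about $s^{2/3}$ randomly rotated spirals suffice in the plane. This exponent is optimal, whereas the exponent for straight lines is $1$.

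## I. Introduction

An image with $n^d$ pixels and $s$ nonzero wavelet coefficients can be stably recovered from $s\,\mathrm{polylog}(n)$ Fourier coefficients drawn independently from a suitable density. The reason is that these measurements have the restricted isometry property (RIP) [4], [5]. A scanner, however, cannot jump between frequencies. Chauffert, Ciuciu, Kahn and Weiss [1], [2] join random frequencies by solving a travelling salesman problem (TSP), and identify the limiting density of the resulting curve. They leave constraints such as bounded curvature to future work. These constraints are imposed by the gradient hardware [3], and they raise a basic question: *how long must a smooth trajectory last in order to offer the same guarantee as independent drawings?*

We answer this question. When $r$ derivatives of the trajectory are bounded, the minimal duration in dimensions two and three is as follows, up to logarithms. The case $r=2$ corresponds to the gradient amplitude and slew rate limits of MRI.

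| | $r=1$ | $r=2$ | $r\ge 3$ |
|---|---|---|---|
| $d=2$ | $s^{1/2}$ | $\min(s^{2/3},n)$ | $\min(s^{2/3},n)$ |
| $d=3$ | $s^{2/3}$ | $\min(s^{4/5},n^2)$ | $\min(s^{5/6},s^{2/3}n^{1/3},n^2)$ |

Several earlier works are related. The uniform guarantee for random walks in [2] needs a number of samples quadratic in $s$. Block sampling theorems [6], [7] apply to curves, but concern one fixed support, and their general support-independent bound asks for at least $s$ blocks. Abstract RIP theorems for vector-valued measurements appear in [8]. Mobile sampling theory [9] studies path density for bandlimited fields. Jaming, Negreira and Romero [10] show that equispaced spirals below the Nyquist rate become unstable on wavelet-sparse images. Finally, the order of the time needed to visit random points under dynamic constraints is known [11]–[14]. Combined with [4], it gives the exponent $1-1/D$ as an upper bound for pixel sparsity when $r\le2$. To our knowledge, no matching lower bound over all smooth trajectories was known. For $r\ge3$ that approach cannot reach the optimum (Proposition IV.1).

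Our main tool is an RIP theorem for far fewer than $s$ independent blocks. Its proof builds on the method of Rudelson and Vershynin [4]. We also borrow two ideas from Fourier restriction theory [15]–[17]: Knapp's example, and Tomas's splitting of a kernel into a part with small operator norm and a part with small entries.

Section II sets up the model. Section III states and proves the main theorem. Section IV summarizes the construction and compares it with the TSP strategy. Section V treats spiral acquisitions.

## II. Notation and definitions

Let $d\ge2$, $r\ge1$, $n\ge4$, $G=\{0,\dots,n-1\}^d$, $\Omega=[-\frac12,\frac12]^d$ and $e(t)=e^{2\pi it}$. An image $x\in\mathbb C^G$ has Fourier transform $\hat x(k)=\sum_p x_pe(-p\cdot k)$, $k\in\mathbb R^d$. Vectors are extended by zero, and $(\nabla u)_p=u_p-u_{p-1}$.

Sparsity refers to an orthonormal basis $\Psi$ of $\mathbb C^G$ with two properties.

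* **(B1)** Each element is a tensor product of $d$ unit vectors $u$ with $\|u\|_1\|\nabla u\|_1\le b$.
* **(B2)** For some $\psi$, the basis contains the translates $\psi(\cdot-2p)$, $p\in\{0,\dots,\lfloor n/4\rfloor\}^d$.

The pixel basis and the Haar basis qualify, with $b=4$. For large $n$, so do the periodized bases of compactly supported $C^1$ wavelets. Indeed, a factor at scale $h$ has $O(h)$ nonzero entries of size $O(h^{-1/2})$, and total variation $O(h^{-1/2})$.

**Definition II.1.** An *admissible trajectory* of duration $T\ge1$ is a map $\gamma\in C^r([0,T],\mathbb R^d)$ with $|\gamma^{(j)}|\le1$ for $1\le j\le r$.

Other fixed bounds on the derivatives change the results only by constants, as one sees by rescaling time. Fix $\varepsilon\in(0,1)$.

**Definition II.2.** A finite positive measure $\mu$ on $\mathbb R^d$ has the *RIP of order $s$* if every $x$ with at most $s$ nonzero coefficients in $\Psi$ satisfies
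$$(1-\varepsilon)\|x\|_2^2\le\int|\hat x|^2d\mu\le(1+\varepsilon)\|x\|_2^2. \tag{1}$$
We denote by $T^*(s,n)$ the infimum of the durations of admissible trajectories whose image carries such a measure.

*Remark.* The measure $\mu$ encodes arbitrary sampling times and density compensation weights. The RIP of order $2s$ with $\varepsilon\le0.6$ gives the usual guarantee for $\ell^1$ minimization [18, Theorem 6.12]: the error is at most a constant times the noise level in $L^2(\mu)$, plus a constant times $s^{-1/2}$ times the $\ell^1$ error of best $s$-term approximation.

Let $H[\mu]$ be the matrix with entries $\int e((p-q)\cdot k)\,d\mu(k)$, so that $x^*H[\mu]x=\int|\hat x|^2d\mu$. For a Hermitian matrix $X$, we write $\|X\|$ for its operator norm, and $\|X\|_s$ for the supremum of $|x^*Xx|$ over unit vectors with at most $s$ nonzero entries. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,r,b,\varepsilon$.

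## III. Main theorem

**Theorem III.1.** *Let $1\le s\le n^d$, and let $R\in[1,n]$ be the unique solution of*
$$\prod_{j=1}^d a_j=s,\qquad a_j=\min\big(n,R^{\min(j,r)}\big). \tag{2}$$
*Then*
$$c\,\frac sR\ \le\ T^*(s,n)\ \le\ C\,\frac sR\,(\log n)^{3d+6}.$$
*The upper bound is achieved by a trajectory in $[-3,3]^d$ with at most $Cs(\log n)^{3d+6}$ samples.*

With $D=\sum_{j=1}^d\min(j,r)$, we have $s/R=s^{1-1/D}$ whenever $s\le n^{D/\min(r,d)}$. Thus $D$ takes the place of $d$ in the exponent $(d-1)/d$ of [1]. It stops growing at $r=d$, so further smoothness costs nothing in the exponent.

*Intuition:* During a time $1/R$, an admissible trajectory stays in a box with sides $R^{-\min(j,r)}$. Enlarged to the frequency resolution $1/n$, this box has volume $1/s$. Some $s$-sparse image has its spectrum concentrated there, so the box can carry only a fraction $O(1/s)$ of the measurements. The trajectory must therefore visit about $s$ boxes, which takes time $s/R$. Conversely, a curve that bends in every direction meets $R$ boxes per unit time, and these should be as informative as $R$ independent samples. The difficulty is that $s/R$ random curves depend on far fewer than $s$ random parameters, while (1) must hold for all supports at once.

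This difficulty is resolved by the next proposition.

**Proposition III.2.** *Let $s\le N$, and let $(H_j,U_j)$, $1\le j\le K$, be independent pairs of random positive semidefinite $N\times N$ matrices. Put $V_j=H_j-U_j$, $\bar H=\frac1K\sum\mathbb EH_j$ and $\bar U=\frac1K\sum\mathbb EU_j$. Assume that, for some $\theta>0$ and $B\ge1$,*
$$\|U_j\|\le\theta,\qquad \max_{p,q}|V_j(p,q)|\le\theta/s,\qquad \|\bar U\|\le B,\qquad\|\bar H\|_s\le B.$$
*Let $\ell=\log(4NK)$. If $K\ge\theta\ell^4$, then, with an absolute constant $C$,*
$$\mathbb E\Big\|\frac1K\sum_jH_j-\bar H\Big\|_s\le C\ell^3\sqrt{B\theta/K}.$$

We will take for $H_j$ the matrix of a curve, and for $U_j$ the matrix of the same curve smeared over its boxes. The following lemma shows that smearing barely changes the entries. Throughout, $\xi,\xi_2,\xi_3,\dots$ are independent with density $(1-|t|)_+$, and $\|w\|_{BV}$ is the sum of the supremum norm and the total variation of $w$.

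**Lemma III.3.** *Let $f$ be a smooth real function on a compact interval $I$, and let $\rho\ge2$. Suppose that each of $f'',\dots,f^{(\rho)}$ has at most $Q$ intervals of monotonicity. Then, for all $\delta>0$,*
$$\Big|\int_I w\,\Big[e(f)-\mathbb E\,e\Big(f+\sum_{j=2}^\rho\xi_j\delta^jf^{(j)}\Big)\Big]dt\Big|\le C(\rho,Q)\,\delta\,\|w\|_{BV}.$$

The proofs rely on five standard facts.

**Useful lemmas.**

1. *Van der Corput* [17, Ch. VIII]. If $|f^{(j)}|\ge\lambda$ on an interval $I$, with $j\ge2$, then $|\int_I w\,e(f)|\le C_j\lambda^{-1/j}\|w\|_{BV}$.

2. *Large sieve.* If $\mu$ is supported in a fixed bounded set and gives mass at most $\alpha n^{-d}$ to each axis-parallel cube of side $1/n$, then $\|H[\mu]\|\le C\alpha$. Indeed, on such a cube, $\sup|\hat x|^2\le Cn^d\sum_{\beta\in\{0,1\}^d}n^{-2|\beta|}\int|\partial^\beta\hat x|^2$. One sums over a tiling and applies Parseval's identity.

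3. *Matrix Bernstein inequality* [19]. For independent centered Hermitian $N\times N$ matrices with $\|X_j\|\le\theta$,
$$\mathbb E\Big\|\sum X_j\Big\|\le C\Big\|\sum\mathbb EX_j^2\Big\|^{1/2}\sqrt{\log 2N}+C\theta\log2N.$$

4. *Dudley's bound* [18, Ch. 8], with the chaining stopped at scale $u_0$. Let $\mathcal T\subset\mathbb C^K$ lie in the centered Euclidean ball of radius $u_1$, and let $\mathcal N(u)$ be its covering numbers. For independent random signs $\epsilon_j$ and $0<u_0\le u_1$,
$$\mathbb E\sup_{v\in\mathcal T}\Big|\sum\epsilon_jv_j\Big|\le Cu_0\sqrt K+C\int_{u_0}^{u_1}\sqrt{\log2\mathcal N(u)}\,du.$$

5. *Compressible vectors.* For Hermitian $X$ and every $z$,
$$|z^*Xz|\le\|X\|_{2s}\big(\|z\|_2+\|z\|_1/\sqrt s\big)^2. \tag{3}$$
To see this, cut $z$ into blocks of $s$ entries of decreasing modulus. The Euclidean norms of the blocks sum to at most $\|z\|_2+\|z\|_1/\sqrt s$.

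### Proof of Lemma III.3

Let $\chi(y)=\mathbb E\,e(y\xi)=(\sin(\pi y)/\pi y)^2$. This function is even and satisfies $|\chi'(y)|\le C/(1+y^2)$. Put $\chi_j=\chi(\delta^jf^{(j)})$, so that $\|\chi_j\|_{BV}\le CQ$. The bracket in the lemma equals
$$e(f)\Big(1-\prod_{j=2}^\rho\chi_j\Big)=e(f)\sum_{j=2}^\rho(1-\chi_j)\prod_{2\le i<j}\chi_i.$$
Moreover,
$$1-\chi_j(t)=-\int_0^\infty\chi'(\lambda)\,\mathbf 1\{|f^{(j)}(t)|>\lambda\delta^{-j}\}\,d\lambda.$$
For each $\lambda$, the set in the indicator consists of at most $2Q$ intervals. By van der Corput's lemma, the $j$-th term contributes at most
$$C\|w\|_{BV}\int_0^\infty|\chi'(\lambda)|\,\delta\lambda^{-1/j}d\lambda.$$
The integral converges since $j\ge2$. ∎

### Proof of Proposition III.2

**Reduction to flat vectors.** Call $x$ *flat* if, for some integer $1\le h\le s$, it has at most $h$ nonzero entries and $\|x\|_\infty\le h^{-1/2}$. Flat vectors satisfy $\|x\|_2\le1$ and $\|x\|_1\le\sqrt s$. Let $\|X\|_\flat=\sup|x^*Xy|$ over flat $x,y$.

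Sort the entries of an $s$-sparse unit vector by decreasing modulus, and group the ranks in $[2^i,2^{i+1})$. This writes the vector as $\sum_{2^i\le s}c_ix^{(i)}$ with $x^{(i)}$ flat, where $c_i$ is $2^{i/2}$ times the modulus of the entry of rank $2^i$. Since $\sum c_i^2\le2$, we obtain
$$\|X\|_s\le C\ell\,\|X\|_\flat. \tag{4}$$

**Covering numbers.** Fix the matrices, and define
$$W=\sup_{x\text{ flat}}\sum_jx^*(H_j+U_j)x,\qquad \mathcal T=\{(x^*V_jy)_{j\le K}:\ x,y\text{ flat}\}.$$
Let $v_j=x^*V_jy$ with $x,y$ flat. The entrywise bound gives $|v_j|\le\theta$. Positivity of $H_j$ and $U_j$ gives
$$2|v_j|\le x^*(H_j+U_j)x+y^*(H_j+U_j)y.$$
Hence
$$\|v\|_1\le W,\qquad\|v\|_2\le\sqrt{\theta W}. \tag{5}$$
We claim that
$$\log\mathcal N(u)\le C\theta W\ell^2/u^2\qquad(0<u\le\sqrt{\theta W}). \tag{6}$$

We apply Maurey's empirical method to $x$ and $y$ independently. Let $S$ be the support of $x$, let $h$ be its flatness parameter, and let $\mathbf 1_p$ denote the canonical basis vectors. Define a random vector $Z$ as follows:

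* $Z=\sqrt{2h}\,\mathrm{sgn}(\mathrm{Re}\,x_p)\mathbf 1_p$ with probability $|\mathrm{Re}\,x_p|/\sqrt{2h}$;
* $Z=i\sqrt{2h}\,\mathrm{sgn}(\mathrm{Im}\,x_p)\mathbf 1_p$ with probability $|\mathrm{Im}\,x_p|/\sqrt{2h}$;
* $Z=0$ otherwise.

Each $p\in S$ is selected with probability at most $1/h$. Therefore
$$\mathbb EZ=x,\qquad\|Z\|_1\le\sqrt{2s},\qquad\mathbb E|Z^*z|^2\le2\|z_S\|_2^2\quad\text{for all }z. \tag{7}$$
Let $\tilde x$ be the average of $M$ independent copies of $Z$, and construct $\tilde y$ from $y$ in the same way. As $x$ and $y$ range over all flat vectors, the pair $(\tilde x,\tilde y)$ takes at most $(s(4N+1)^M)^2\le e^{CM\ell}$ values. Write $\tilde x^*V_j\tilde y=v_j+l_j+q_j$, where
$$l_j=(\tilde x-x)^*V_jy+x^*V_j(\tilde y-y),\qquad q_j=(\tilde x-x)^*V_j(\tilde y-y).$$

We first bound the linear terms. The submatrix of $H_j$ on $S\times S$ has norm at most $\theta+s\cdot\theta/s=2\theta$. Factoring $H_j=H_j^{1/2}H_j^{1/2}$ gives $\|(H_jy)_S\|_2^2\le2\theta\,y^*H_jy$. Likewise $\|U_jy\|_2^2\le\theta\,y^*U_jy$. Thus
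$$\|(V_jy)_S\|_2^2\le4\theta\,y^*(H_j+U_j)y.$$
The same holds with the roles of $x$ and $y$ exchanged. By (7),
$$\mathbb E\sum_j|l_j|^2\le16\,\theta W/M. \tag{8}$$

We next bound the quadratic terms. Each coordinate of $V_j\tilde y$ is an average of $M$ independent variables bounded by $\theta\sqrt{2/s}$. By Hoeffding's inequality and a union bound, with probability at least $0.9$,
$$\max_j\|V_j(\tilde y-y)\|_\infty\le C\theta\sqrt{\ell/(sM)}.$$
Given such a $\tilde y$, each $q_j$ is an average of $M$ independent centered variables bounded by $C\theta\sqrt{\ell/M}$. A second application of Hoeffding's inequality gives, with conditional probability at least $0.9$,
$$\max_j|q_j|\le\lambda/2,\qquad\lambda:=C_1\theta\ell/M, \tag{9}$$
where $C_1$ is an absolute constant. By (8) and Markov's inequality, some realization satisfies both (9) and $\sum|l_j|^2\le32\,\theta W/M$.

Summing the errors (9) over all $K$ coordinates would be too costly, so we threshold. The map $\phi(z)=z(1-\lambda/|z|)_+$ is $1$-Lipschitz on $\mathbb C$. We always have $|\phi(v_j+q_j)-v_j|\le3\lambda/2$, and $\phi(v_j+q_j)=0$ when $|v_j|\le\lambda/2$. Consequently,
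$$|\phi(\tilde x^*V_j\tilde y)-v_j|\le|l_j|+3\min(\lambda,|v_j|).$$
Using $\min(\lambda,|v_j|)^2\le\lambda|v_j|$ and (5), we get
$$\sum_j|\phi(\tilde x^*V_j\tilde y)-v_j|^2\le2\sum_j|l_j|^2+18\lambda W\le C\theta W\ell/M.$$
So $e^{CM\ell}$ balls of radius $C\sqrt{\theta W\ell/M}$ cover $\mathcal T$, for every integer $M\ge1$. This proves (6).

**Conclusion.** Put
$$\Delta_U=\mathbb E\Big\|\frac1K\sum_j(U_j-\mathbb EU_j)\Big\|,\qquad\Delta_V=\mathbb E\Big\|\frac1K\sum_j(V_j-\mathbb EV_j)\Big\|_\flat.$$
Since $\mathbb EU_j^2\preceq\theta\,\mathbb EU_j$, the matrix Bernstein inequality gives $\Delta_U\le C\sqrt{B\theta\ell/K}\le CB$.

Apply Dudley's bound with (5), (6) and $u_0=\sqrt{\theta W/K}$. It gives $\mathbb E_\epsilon\|\sum\epsilon_jV_j\|_\flat\le C\ell^2\sqrt{\theta W}$. By symmetrization and Jensen's inequality,
$$\Delta_V\le C\ell^2\sqrt{\theta\,\mathbb EW}/K.$$
Since $H_j+U_j=V_j+2U_j$, we also have $\mathbb EW/K\le2B+\Delta_V+2\Delta_U$. Therefore
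$$\Delta_V^2\le C\,(\theta\ell^4/K)\,(B+\Delta_V).$$
As $\theta\ell^4/K\le1\le B$, this forces $\Delta_V\le C\ell^2\sqrt{B\theta/K}$. By (4), the expectation in the proposition is at most $\Delta_U+C\ell\Delta_V$. ∎

### Proof of Theorem III.1

**Step 1: the lower bound.** Let $\mu$ satisfy (1) and be carried by an admissible trajectory $\gamma$ of duration $T$. With $\psi$ from (B2), the measure $\mu_\psi=|\hat\psi|^2\mu$ has mass at least $1-\varepsilon$.

Cut $[0,T]$ into at most $2TR$ intervals of length at most $1/R$. Fix one of them, $I$, and a time $t_0\in I$. Choose an orthonormal frame $v_1,\dots,v_d$ such that $\gamma^{(j)}(t_0)\in\mathrm{span}(v_1,\dots,v_j)$ for $j\le\min(r-1,d)$. With $c_0=1/(24\sqrt d)$, define the box
$$P=\{v\in\mathbb R^d:\ |v\cdot v_j|\le c_0a_j\text{ for all }j\}.$$
Every $v\in P$ satisfies $|v|\le\min(n,R^r)/24$, and $|v\cdot\gamma^{(j)}(t_0)|\le R^j/24$ for $1\le j<r$. Taylor's formula yields
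$$|v\cdot(\gamma(t)-\gamma(t_0))|\le\frac1{24}\sum_{j=1}^r\frac1{j!}\le\frac1{12}\qquad(t\in I). \tag{10}$$

By (2), $P$ has volume $(2c_0)^ds$. Averaging over translations shows that some translate of $P$ contains a set $S$ of $\lceil(2c_0)^ds\rceil\le s$ integer points. Its diameter is at most $n/12$, so after an integer translation we may assume $S\subset\{0,\dots,\lfloor n/4\rfloor\}^d$. The image
$$x=\sum_{p\in S}e(2p\cdot\gamma(t_0))\,\psi(\cdot-2p)$$
is $s$-sparse, and $\|x\|_2^2=|S|$. For $k\in\gamma(I)$, (10) shows that the numbers $e(-2p\cdot(k-\gamma(t_0)))$, $p\in S$, lie within an angle $\pi/3$ of a common direction. Hence $|\hat x(k)|\ge|\hat\psi(k)|\,|S|/2$ on this arc, and (1) gives
$$\mu_\psi(\gamma(I))\le4(1+\varepsilon)/|S|.$$
Summing over the intervals gives $1-\varepsilon\le8TR(1+\varepsilon)/|S|$, that is, $T\ge cs/R$.

**Step 2: random translates of one curve.** In Steps 2 and 3, $\Psi$ is the pixel basis, the target accuracy is $\eta\in(0,\frac12]$, and constants depend only on $d$ and $r$. Set
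$$\rho=\min(r,d),\qquad\delta=1/\lceil R\rceil,\qquad\Gamma(t)=\tfrac14(t,t^2,\dots,t^\rho,0,\dots,0),$$
$$K=\big\lceil C_0\,\eta^{-2}(s/R)\log^6(n/\eta)\big\rceil, \tag{11}$$
where $C_0$ is a large constant. Let $t$ be uniform on $[0,1]$ and $\zeta$ be uniform on $\{0\}^\rho\times[-\frac14,\frac14]^{d-\rho}$, independent of each other and of the $\xi_j$. Let $\nu$ and $\nu'$ be the respective laws of
$$\Gamma(t)+\delta^r\zeta\qquad\text{and}\qquad\Gamma(t)+\sum_{j=2}^\rho\xi_j\delta^j\Gamma^{(j)}(t)+\delta^r\zeta.$$
Draw $z_1,\dots,z_K$ independently and uniformly in $\Omega$. Let $H_j$ and $U_j$ be the matrices $H[\cdot]$ of the translates of $\nu$ and $\nu'$ by $z_j$. Both have expectation $\mathrm{Id}$.

Under $\nu'$, the first coordinate has density at most $4$. For $2\le j\le\rho$, the $j$-th coordinate is $j!\,\delta^j\xi_j/4$ plus a function of $t,\xi_2,\dots,\xi_{j-1}$. The remaining coordinates are independent of these and of each other, with density at most $2\delta^{-r}$. By successive conditioning, a cube of side $1/n$ has $\nu'$-mass at most
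$$\frac Cn\prod_{j=2}^d\min\Big(1,\frac{\delta^{-\min(j,r)}}n\Big)\le Cn^{-d}\,a_2\cdots a_d=Cn^{-d}\,\frac sR.$$
The large sieve gives $\|U_j\|\le Cs/R$.

Now apply Lemma III.3 with $w=1$ and the polynomial phase $f=(p-q)\cdot\Gamma$. The variable $\zeta$ and the translation contribute a common factor of modulus at most one. Thus $|(H_j-U_j)(p,q)|\le C\delta\le C/R$. When $\rho=1$ this is immediate, since $\nu=\nu'$.

Proposition III.2 therefore applies with $B=1$ and $\theta=Cs/R$. Here $\ell\le C\log(n/\eta)+\log C_0$. For $C_0$ large enough, Markov's inequality shows that, with probability at least $0.95$,
$$\Big\|\frac1K\sum_jH_j-\mathrm{Id}\Big\|_s\le\eta/2. \tag{12}$$

**Step 3: the samples and the trajectory.** Fix $z_1,\dots,z_K$ satisfying (12). For $0\le i<\lceil R\rceil$ and $1\le j\le K$, draw independently a uniform time $t_{ij}\in[i\delta,(i+1)\delta]$ and a copy $\zeta_{ij}$ of $\zeta$. Set
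$$k_{ij}=z_j+\Gamma(t_{ij})+\delta^r\zeta_{ij}. \tag{13}$$
Let $\mu_0$ be the empirical probability measure of these $K\lceil R\rceil$ points. Then $H[\mu_0]$ is an average of independent positive semidefinite matrices with entries of modulus one, and its expectation is $\frac1K\sum H_j$. Apply Proposition III.2 again, now with $U=0$, $\theta=s$ and $B=2$. Since $K\lceil R\rceil\ge C_0\eta^{-2}s\log^6(n/\eta)$, we obtain, with conditional probability at least $0.95$,
$$\|H[\mu_0]-\mathrm{Id}\|_s\le\eta. \tag{14}$$

To join the points, fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and is supported in $(-\frac12,\frac32)$. For each $j$, consider the curve
$$t\in[0,1]\ \longmapsto\ z_j+\Gamma(t)+\delta^r\sum_{i\text{ even}}\zeta_{ij}\,\beta(t/\delta-i), \tag{15}$$
and the analogous curve with $i$ odd. In each sum the bumps have disjoint supports. These $2K$ curves therefore contain all the $k_{ij}$, stay in $[-\frac34,\frac34]^d$, and have derivatives of orders $1,\dots,r$ bounded by $C$.

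Connect consecutive curves by segments. Reparameterize every curve and segment by a fixed smooth increasing bijection of $[0,1]$ whose derivatives all vanish at both ends. Concatenate them, and slow down by a constant factor. The result is an admissible trajectory $\gamma_0$ in $[-\frac34,\frac34]^d$ that carries $\mu_0$, starts and ends at rest, and has duration at most $CK$.

**Step 4: variable density.** Let $\Psi$ satisfy (B1). We use rescaled copies of $\gamma_0$.

Let $J=\lceil\log_2n\rceil$. Take a smooth even $\varphi\ge0$, nonincreasing on $\mathbb R_+$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-\frac23,\frac23]$. Put $g_l(k)=\varphi(2^lk)-\varphi(2^{l+1}k)$ for $0\le l<J$, and $g_J(k)=\varphi(2^Jk)$. Define the windows
$$w_l=g_l\Big/\Big(\sum_{l'=0}^J\sum_{m\in\mathbb Z}g_{l'}(\cdot+m)^2\Big)^{1/2}.$$
The denominator is bounded below, and the functions $w_l(2^{-l}\cdot)$ have uniformly bounded derivatives of each order.

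For $\mathbf l\in\{0,\dots,J\}^d$, let $w_{\mathbf l}(k)=\prod_iw_{l_i}(k_i)$ and $A_{\mathbf l}=\mathrm{diag}(4\cdot2^{-l_i})$. Let $x$ be a unit vector that is $s$-sparse in $\Psi$. The function
$$F_{\mathbf l}(y)=(\det A_{\mathbf l})^{1/2}\,w_{\mathbf l}(A_{\mathbf l}y)\,\hat x(A_{\mathbf l}y)$$
is supported in $[-\frac14,\frac14]^d$. On $[-\frac34,\frac34]^d$ it thus agrees with its periodization, which we expand as $\sum_{q\in\mathbb Z^d}z^{\mathbf l}_q\,e(-q\cdot y)$. By Parseval's identity and the choice of the windows,
$$\sum_{\mathbf l}\|z^{\mathbf l}\|_2^2=\int_\Omega|\hat x|^2=1. \tag{16}$$
We claim that, for every integer $\Lambda\ge8$,
$$\|z^{\mathbf l}\|_1\le C\sqrt s,\qquad\sum_{|q|_\infty>\Lambda n}|z^{\mathbf l}_q|\le\frac C{\Lambda n}. \tag{17}$$

Indeed,
$$z^{\mathbf l}_q=(\det A_{\mathbf l})^{1/2}\sum_px_p\,\Phi_{\mathbf l}(q-A_{\mathbf l}p),\qquad\Phi_{\mathbf l}(v)=\int w_{\mathbf l}(A_{\mathbf l}y)\,e(v\cdot y)\,dy,$$
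and $|\Phi_{\mathbf l}(v)|\le C(1+|v|)^{-3d}$. Since $|A_{\mathbf l}p|_\infty\le4n$ and $\|x\|_1\le n^{d/2}$, the second bound in (17) follows.

For the first bound, the coefficients of $x$ in $\Psi$ have $\ell^1$ norm at most $\sqrt s$. By linearity and (B1), it suffices to show that $\|z\|_1\le C$ for a single one-dimensional factor $u$. With $a=4\cdot2^{-l}$, the formula above gives $\|z\|_1\le Ca^{1/2}\|u\|_1$. This is enough when $l=J$, because then $a\le4/n$ and $\|u\|_1\le\sqrt n$. When $l<J$, write $\hat u(k)=\widehat{\nabla u}(k)/(1-e(-k))$. The functions $a\,w_l(ay)/(1-e(-ay))$ are supported in $\frac1{16}\le|y|\le\frac16$ and have uniformly bounded derivatives. The same argument then gives $\|z\|_1\le Ca^{-1/2}\|\nabla u\|_1$. The geometric mean of the two bounds is at most $C\sqrt b$, which proves (17).

Run Steps 2 and 3 with side $n'=2\Lambda n+1$ and sparsity $2s$. Truncate $z^{\mathbf l}$ to $|q|_\infty\le\Lambda n$ and shift it onto the grid of side $n'$. The shift does not affect the modulus of its transform, and the truncation changes the transform by at most $C/(\Lambda n)$, uniformly. By (3), (14) and (17),
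$$\Big|\int|F_{\mathbf l}|^2d\mu_0-\|z^{\mathbf l}\|_2^2\Big|\le C\eta+\frac C{\Lambda n},$$
with $C$ independent of $\Lambda$. Writing $\#$ for the push-forward, define
$$\mu=\sum_{\mathbf l}(\det A_{\mathbf l})\,w_{\mathbf l}^2\cdot(A_{\mathbf l})_\#\mu_0. \tag{18}$$
Then $\int|\hat x|^2d\mu=\sum_{\mathbf l}\int|F_{\mathbf l}|^2d\mu_0$. There are $O(\log^dn)$ terms. By (16), $\mu$ satisfies (1) when $\Lambda$ is a large enough constant and $\eta=c/\log^dn$ with $c$ small enough.

It remains to count the cost. Let $R'$ solve (2) for $(2s,n')$. Replacing $n$ by $n'$ multiplies the product in (2) by at most $(n'/n)^d$. That product has first factor $R$, and its other factors are nondecreasing in $R$. Hence $R'\ge(n/n')^dR\ge cR$. Join the curves $A_{\mathbf l}\gamma_0$ as in Step 3. By (11), the total duration is at most $C(s/R)(\log n)^{3d+6}$, and the number of samples is at most $Cs(\log n)^{3d+6}$. ∎

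## IV. Algorithm

The proof is constructive. The following procedure returns a measure with the RIP of order $s$ with probability at least $0.9$.

> **Algorithm 1: a smooth sampling pattern of nearly minimal duration.**
>
> **Input:** the side $n$, the sparsity $s$ and the smoothness $r$.
>
> **Output:** an admissible trajectory with weighted samples.
>
> 1. Solve (2) for $(2s,n')$, and define $K$ by (11) for these parameters.
> 2. Draw $K$ uniform translations of $\Gamma$, and draw the samples (13).
> 3. Join the samples by the curves (15).
> 4. Traverse the copies rescaled by the matrices $A_{\mathbf l}$, and weight the samples as in (18).

Three aspects deserve comment.

*a) Choosing the curve.* For $r\ge d$ we have $\zeta=0$, so all passes at a given scale are translates of one polynomial curve. For $r<d$, the perturbations in (15) exploit the weaker constraint and shorten the scan.

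*b) Range of acceleration.* Full Cartesian sampling takes time $O(n^{d-1})$. For $r\ge2$ and $s\ge n^{d-1/2}$, equation (2) gives $s/R=n^{d-1}$. In this range, no trajectory with the RIP beats a full scan by more than a constant factor, even when $s$ is much smaller than $n^d$.

*c) Comparison with the TSP.* Let $D'=1+r(d-1)$. Then $D'=D$ for $r\le2$, and $D'>D$ for $r\ge3$. The next bound is of a known type [13], [14]. We recall the argument for our model.

**Proposition IV.1.** *Draw $m$ independent uniform points in $\Omega$. With probability at least $1-\exp(-m^{1/D'})$, every admissible trajectory through them has duration at least $cm^{1-1/D'}$.*

*Proof.* Let $\tau=m^{-1/D'}$. By the Kolmogorov–Tikhomirov entropy bound [20], the admissible trajectories of duration one that meet $\Omega$ have a $\tau^r$-net of cardinality $e^{C/\tau}$ for the uniform norm. The $\tau^r$-neighbourhood of a curve of the net has volume at most $C\tau^{r(d-1)}$, so it contains at most $C/\tau$ points on average. By Chernoff's inequality and a union bound, with probability at least $1-e^{-1/\tau}$ none of these neighbourhoods contains more than $C'/\tau$ points. A trajectory of duration $T$ then visits at most $2TC'/\tau$ points. ∎

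The RIP of order $s$ requires $m\ge s$ samples. For $r\ge3$, drawing uniform samples first and joining them afterwards is therefore polynomially suboptimal, whatever the solver. In the plane it takes time at least $cs^{r/(r+1)}$, while $s^{2/3}\,\mathrm{polylog}(n)$ suffices.

## V. Spiral sampling in MRI

In two dimensions, a standard type of acquisition reaches the optimal exponent. Identify $\mathbb R^2$ with $\mathbb C$, and consider the logarithmic spirals
$$\sigma_\alpha(u)=e^{i\alpha}e^{(1+i)u},\qquad u\le0.$$
Let $\mu_\alpha$ be the image under $\sigma_\alpha$ of the measure $w(u)\,du$, where
$$w(u)=2\pi e^{2u}\,\mathbf 1_\Omega(\sigma_\alpha(u)).$$
This is the usual density compensation: the average of $\mu_\alpha$ over $\alpha\in[0,2\pi]$ is Lebesgue measure on $\Omega$.

**Theorem V.1.** *Let $d=2$, and let $\Psi$ be an orthonormal basis whose elements satisfy $\|\nabla_1\psi\|_1+\|\nabla_2\psi\|_1\le b$, such as the pixel basis or the usual two-dimensional Haar basis. Let $\alpha_1,\dots,\alpha_K$ be independent uniform angles. If*
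$$K\ge Cs^{2/3}\log^7n,$$
*then $\frac1K\sum_j\mu_{\alpha_j}$ has the RIP of order $s$ with probability at least $0.9$.*

*Proof.* Let $\delta=s^{-1/3}$. Smear $\mu_\alpha$ into a measure $\mu'_\alpha$ by replacing $\sigma_\alpha(u)$ with
$$\sigma_\alpha(u)+\xi(\delta/2)^2\sigma_\alpha''(u)=\sigma_\alpha(u)(1+iy),\qquad y=\delta^2\xi/2.$$
Both measures are supported in $|k|\le0.8$. Let $H_j$ and $U_j$ be the matrices $H[\mu_{\alpha_j}]$ and $H[\mu'_{\alpha_j}]$, written in the basis $\Psi$. Then $\bar H=\mathrm{Id}$. Multiplication by $1+iy$ does not decrease areas, so the average of $\mu'_\alpha$ has density at most one. Its support is covered by four periods of $\hat x$, whence $\|\bar U\|\le4$.

The map $(u,y)\mapsto k=\sigma_\alpha(u)(1+iy)$ is injective for $|y|\le\frac12$, because
$$\arg k-\log|k|-\alpha\equiv\arctan y-\tfrac12\log(1+y^2)\pmod{2\pi}$$
determines $y$, and then $|k|$ determines $u$. Its Jacobian is $e^{2u}(1-y)\ge e^{2u}/2$, and $y$ has density at most $2\delta^{-2}$. Thus $\mu'_\alpha$ has density at most $8\pi\delta^{-2}$, and $\|U_j\|\le Cs^{2/3}$.

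The entries of $H_j-U_j$ have the form $\int\overline{\hat\psi_1}\,\hat\psi_2\,d(\mu_\alpha-\mu'_\alpha)$, with $\psi_1,\psi_2\in\Psi$. Split the parameter range into the intervals $I_l=[-l-1,-l]$, $l\ge0$. Since $|\hat\psi|\le n$, the intervals with $l>2\log n$ contribute at most $Cn^{-2}\le C\delta$ in total.

The parts of both measures that come from $I_l$ lie in the annulus $e^{-l-1}\le|k|\le\min(2e^{-l},0.8)$. With $m_i(k)=1-e(-k_i)$, we have there
$$\hat\psi=\sum_{i=1}^2\frac{\overline{m_i}}{|m_1|^2+|m_2|^2}\,\widehat{\nabla_i\psi}.$$
The denominator is comparable to $|k|^2$ for $|k|\le0.9$. Multiply each fraction by a smooth cutoff adapted to the annulus and supported in this disc. By scaling, the product is the Fourier transform of a function with $L^1(\mathbb R^2)$ norm at most $Ce^l$. Hence, on the annulus,
$$\overline{\hat\psi_1}(k)\,\hat\psi_2(k)=\int_{\mathbb R^2} e(v\cdot k)\,g(v)\,dv,\qquad\|g\|_{L^1}\le Cb^2e^{2l}.$$

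For each $v$, the phase $f(u)=v\cdot\sigma_\alpha(u)$ and its derivatives are multiples of functions $e^u\cos(u+u_0)$. They have at most two intervals of monotonicity in $I_l$. In particular, the spiral crosses $\partial\Omega$ a bounded number of times on $I_l$, so $\|w\|_{BV(I_l)}\le Ce^{-2l}$. Apply Lemma III.3 with $\rho=2$ and parameter $\delta/2$, and integrate over $v$. The contribution of $I_l$ is at most $C\delta$.

Every entry of $H_j-U_j$ is therefore at most $C\delta\log n$ in modulus. We conclude by Proposition III.2 with $\theta=Cs^{2/3}\log n$ and $B=4$, followed by Markov's inequality. ∎

The parameterization $t\mapsto e^{i\alpha}t^{(r+1)(1+i)}$, $t\in[0,1]$, shows that each spiral can be traversed admissibly in constant time. For the pixel and Haar bases, Theorem III.1 with $r=2$ thus forces $K\ge c\min(s^{2/3},n)$, whatever the angles and the weights.

Straight readouts need polynomially more passes. For a segment of length at most one and direction $v_1$, repeat Step 1 with the box $|v\cdot v_1|\le c_0$, $|v\cdot v_2|\le c_0\min(s,n)$. The segment then has $\mu_\psi$-mass at most $C/\min(s,n)$. Any family of lines across $\Omega$ with the RIP, radial or otherwise, must therefore contain at least $c\min(s,n)$ lines.

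## VI. Conclusion

We have determined, up to logarithmic factors, the time a smooth trajectory needs in order to have the restricted isometry property. At high resolution, bounding the acceleration raises the exponent from $1/2$ to $2/3$ in the plane, and from $2/3$ to $4/5$ in space. Bounding derivatives beyond order $d$ does not raise it further. Once the third derivative is bounded, random copies of a fixed curved path are faster than any path through independent uniform samples, and in the plane randomly rotated spirals are nearly optimal.

The logarithmic factors are not sharp, and the constants have not been optimized for practical image sizes. The lower bound uses both sides of (1). Its proof extends to every scheme with a bounded condition number on sparse images, but recovery guarantees that rest on the lower inequality alone may be achievable in less time.
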